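# Explaining Strictly Monotone Multi-Criteria Models Consistently with All Their Hierarchies

Claude

*Autonomous unpublished manuscript*

## Abstract

The explanation of a hierarchical multi-criteria model should not change when a subtree is hidden from the user. The extended Shapley value of Labreuche and Fossier ensures this for one given tree. However, two trees representing the same utility function can then yield conflicting explanations. We construct an influence index that depends only on the utility function and is consistent with all its hierarchies at once. It is efficient, anonymous, sign-preserving and continuous. It also obeys an exact chain rule, which reduces its computation to one local problem per node.

Such an index exists for all comparisons if the utility is $C^1$ with positive partial derivatives. It exists for dominance comparisons if the utility is merely continuous and strictly increasing. Conversely, on any class closed under substitution and containing the weighted sums, treating all comparisons requires $C^1$ utilities with positive partial derivatives in the interior of the domain. On smooth models built from two-argument aggregations, one further axiom makes the index unique.

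## 1 Introduction

Multi-Criteria Decision Aiding (MCDA) models usually aggregate criteria along a tree. To explain the comparison of two alternatives, Labreuche and Fossier [2018] share the difference of utilities among the nodes of this tree. Their distinctive axiom is *Consistency with Restricted Tree*: hiding the details of a subtree does not affect the influence of the other nodes. Their index takes the tree as an input, and the choice of the tree matters.

**Example 1** *A priority level is a normalized product of three risk factors:*
$$U(z)=\frac{(1+2z_1)(1+3z_2)(1+4z_3)-1}{59}.$$
*Any two factors can be aggregated first, so three binary trees represent $U$ exactly. When all scores move from $0$ to $1$, the influences, multiplied by $59$, are as follows.*

| Index | Attr. 1 | Attr. 2 | Attr. 3 |
|---|---|---|---|
| Labreuche–Fossier, grouping $\{2,3\}$ | **21** | 18 | 20 |
| Labreuche–Fossier, grouping $\{1,3\}$ | 15 | **24** | 20 |
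| Labreuche–Fossier, grouping $\{1,2\}$ | 15 | 18 | **26** |
| Shapley value | 17 | 20 | **22** |

*Each attribute is the main cause of the increase for one of the trees. The Shapley value uses no tree, but it is inconsistent: the influence of attribute 1 moves from 17 to 21 when attributes 2 and 3 are merged.* ■

The example raises three questions.

**Q1 (Existence):** Can one continuous index be consistent with every hierarchy of a model?

**Q2 (Uniqueness):** When is such an index determined by its properties?

**Q3 (Computation):** Can it avoid the cost of the extended Shapley value, which is exponential in the depth of the tree?

Our contributions are the following.

- We answer **Q1** positively, with an exact chain rule, in two settings (Sect. 5). The first covers all comparisons under $C^1$ models with positive partial derivatives. The second covers dominance comparisons under all continuous strictly increasing models, including strictly monotone hierarchical Choquet integrals.
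- We characterize the index on smooth models that admit a binary hierarchy (Sect. 6).
- We reduce its computation to one local problem per node. For dominance comparisons under smooth binary models, we also prove a stability bound that does not depend on the trees (Sect. 7).
- We show that the restrictions of the two settings cannot simply be dropped, and that the characterization cannot extend to all smooth models (Sect. 8).

## 2 Model and Notations

### 2.1 Models and Comparisons

Let $N$ be a set of $n\ge1$ attributes, each described by a score in $[0,1]$. A *model* on $N$ is a continuous function $U:[0,1]^N\to[0,1]$, strictly increasing in each variable, with $U(\mathbf 0)=0$ and $U(\mathbf 1)=1$. It is *smooth* if it is $C^1$ with positive partial derivatives on the closed cube. A model with one attribute is a *scale*.

For a pair $(x,y)$ of alternatives, we write $\Delta=y-x$ and $\Delta U=U(y)-U(x)$. We consider two settings.

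- **Setting S:** smooth models with the $C^1$ topology, and all pairs $(x,y)$.
- **Setting D:** all models with the uniform topology, and the *dominance* pairs $x\le y$.

In Setting S, all scales and submodels are understood to be smooth. In both settings, composition of models and inversion of scales are continuous operations.

### 2.2 Hierarchies and Modules

Let $g$ be a model on $G\subseteq N$, and $H$ a model on $(N\setminus G)\cup\{j\}$, where $j$ is a new attribute. Their *substitution* $U=H\circ_j g$ is
$$U(z)=H(g(z_G),z_{-G}).$$
We then call $G$ a *module* of $U$. A set $G$ is *proper* if $2\le|G|\le n-1$. A pair $(x,y)$ for $U$ induces the pair $(x_G,y_G)$ for $g$, and the pair $((g(x_G),x_{-G}),(g(y_G),y_{-G}))$ for $H$. Submodels are always evaluated on the induced pairs, which we omit from the notation.

For any $U$ and nonempty $G$, define models $H_G$, $g_G$ and $U_G$ by
$$H_G(s,z_{-G})=U(s\mathbf 1_G,z_{-G}),\qquad H_G(g_G(z_G),\mathbf 0)=U(z_G,\mathbf 0),\qquad U_G=H_G\circ_j g_G.$$
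They depend continuously on $U$, and are smooth if $U$ is. If $U=H\circ_j g$, the scale $\varphi(s)=g(s\mathbf 1_G)$ satisfies
$$H_G=H\circ_j\varphi,\qquad g=\varphi\circ g_G.\tag{1}$$
Hence $G$ is a module if and only if $U_G=U$. Equivalently, the order that $U$ induces on $[0,1]^G$ does not depend on $z_{-G}$.

### 2.3 Examples of Aggregation Models

A model is *quasi-additive* if it equals $f(\sum_i w_iu_i(z_i))$, where $f$ and the $u_i$ are scales and the $w_i$ are positive with sum 1. Weighted sums and normalized products of positive increasing factors are of this form.

A *quasi-additive hierarchy* is obtained from such models by substitutions. A *binary model* is obtained by substitutions from arbitrary models with at most two attributes. Every quasi-additive hierarchy is binary, because weighted sums can be nested.

Choquet integrals with strictly monotone capacities, and their hierarchies, are models. They are not smooth in general.

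### 2.4 Classical Results

The first two facts are stated for models, which satisfy their topological and essentiality assumptions.

**Fact 1** [Gorman, 1968]. Let $G,G'$ be modules such that $G\setminus G'$, $G\cap G'$ and $G'\setminus G$ are nonempty. Then these three sets are modules, and so are the union and the symmetric difference of $G$ and $G'$.

**Fact 2** [Debreu, 1960]. A model on three attributes in which every two-element set is a module is quasi-additive.

**Fact 3** (Poincaré; see [Katok and Hasselblatt, 1995, Sect. 11.1]). Let $F$ be an increasing homeomorphism of $\mathbb R$ with $F(v+L)=F(v)+L$, where $L>0$. Then $\tau(F)=\lim_k (F^k(v)-v)/k$ exists and does not depend on $v$, and the $k$-th term is within $L/k$ of the limit. For fixed $L$, $\tau$ is continuous in the uniform topology. The *rotation number* $\tau(F)/L$ is invariant under increasing conjugacies that respect the periods.

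## 3 Related Works

**Indices for a Given Tree.** The index of Labreuche and Fossier is the value of Winter [1989], which extends that of Owen [1977]. Its computation was later accelerated for Choquet hierarchies [Labreuche, 2022], and it is used with data-dependent trees in image explanation [Rashid *et al.*, 2026]. Other methods propagate local attributions through a network or a tree [Shrikumar *et al.*, 2017; Chen *et al.*, 2022; Zhou *et al.*, 2026]. They are fast, but their result depends in general on the representation. Sundararajan *et al.* [2017] trace this defect to the lack of a chain rule for finite differences. They advocate the method of Aumann and Shapley [1974], which coincides with the Shapley value in Ex. 1 and has the same inconsistency.

**Proportional Decompositions.** For sums of products, the logarithmic mean decomposition is known to be consistent in aggregation [Vartia, 1976; Ang, 2005]. For a scale applied to a weighted sum, the proportional formula is the Rescale rule of Shrikumar *et al.* [2017]. Our index reduces to these formulas on the corresponding models.

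The closest work is in cost sharing. Sprumont [1998] introduced the *ordinally proportional* rule for two agents, and Wang and Zhu [2002] extended it to any number of agents. This rule follows what we call a steady path. We claim no novelty for these paths, for their existence, or for their uniqueness with two increasing attributes. We show that they obey a chain rule. They do not answer **Q1** by themselves, since they require derivatives and can give several explanations for one comparison (Theorem 6). To our knowledge, no continuous index consistent with all hierarchies was known in either of our settings.

## 4 Axiomatic Properties

An *index* assigns a vector $I(U,x,y)\in\mathbb R^N$ to each model and each admissible pair. No tree appears among its arguments. The influence of a node of a hierarchy is the sum of the influences of its leaves.

**Property #1: Efficiency.** The whole difference of utilities is explained.

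> **(E):** $\sum_i I_i(U,x,y)=\Delta U$.

**Property #2: Sign Preservation.** Improved attributes count positively, degraded ones negatively, and unchanged ones not at all.

> **(SP):** $I_i(U,x,y)$ has the same sign as $\Delta_i$.

**Property #3: Anonymity.** The names of the attributes play no role.

> **(AN):** Relabeling the attributes relabels the influences accordingly.

**Property #4: Continuity.** Elicitation errors can create or destroy modules, and this should not make the explanation jump.

> **(CON):** $I$ is continuous in $(U,x,y)$.

**Property #5: Consistency with Restricted Tree.** This is the axiom of Labreuche and Fossier, now imposed for every hierarchy of $U$.

> **(CRT):** If $U=H\circ_j g$ with module $G$, then $I_k(U)=I_k(H)$ for all $k\notin G$.

Together with **E**, it gives $\sum_{i\in G}I_i(U)=I_j(H)$. We call Properties #1 to #5 the *basic axioms*.

**Property #6: Reinforcement.** If two successive changes have the same explanation up to a positive factor, the overall change should have that explanation too. This parallels the condition on merging electorates in voting [Young, 1975].

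> **(REI):** If $I(U,z,y)=c\,I(U,x,z)$ for some $c>0$, then $I(U,x,y)=I(U,x,z)+I(U,z,y)$.

## 5 Construction of the Influence Index

We write the index as $I_i=m_i\Delta_i$, with $I_i=0$ when $\Delta_i=0$. The *weights* $m_i=m_i(U,x,y)$ are positive. In Setting S they are defined for all $i$, and in Setting D only when $\Delta_i>0$. The *chain rule* for $U=H\circ_j g$ reads
$$m_k(U)=m_k(H)\quad(k\notin G),\qquad m_i(U)=m_j(H)\,m_i(g)\quad(i\in G).\tag{2}$$
It implies **CRT**. The weight $m(f)$ of a scale is its difference quotient, or its derivative when $\Delta=0$.

**Theorem 1** *In each of Settings S and D, there is an index that satisfies **E**, **SP**, **AN**, **CON** and **CRT**, and whose weights satisfy (2) for every substitution.*

The proof is by induction on the number of attributes. A *weight system of order $n$* gives positive, anonymous, efficient and continuous weights to all models with at most $n$ attributes, and satisfies (2) whenever $U$ has at most $n$ attributes. Continuity refers to $m$ in Setting S and to $I$ in Setting D.

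Given a system of order $n-1$, the right-hand side of (2) is defined for every proper module $G$ of a model $U$ with $n$ attributes. By (1) and the chain rule for scales, it does not depend on the factorization. We denote it by $c^G(U)$. A system of order 2 is *associative* if $c^G(U)$ does not depend on the proper module $G$ when $U$ has three attributes.

Sects. 5.1 and 5.2 construct an associative system in each setting. Sects. 5.3 and 5.4 extend it to all orders.

### 5.1 Smooth Models: Steady Paths

Let $U$ be smooth. The *rates* of a $C^1$ path $\gamma:[0,1]\to[0,1]^N$ from $x$ to $y$ are the functions $\partial_iU(\gamma(t))\gamma_i'(t)$. The path is *steady* if its rates are constants $\lambda_i$. Its weights are then defined as
$$m_i=\Big(\int_0^1\frac{dt}{\partial_iU(\gamma(t))}\Big)^{-1}.$$
Integration gives $\lambda_i=m_i\Delta_i$ and $\sum_i\lambda_i=\Delta U$. The steady paths are exactly the fixed points of
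$$\Phi(\gamma)_i(t)=x_i+\Delta_i\,\frac{\int_0^t ds/\partial_iU(\gamma(s))}{\int_0^1 ds/\partial_iU(\gamma(s))}.\tag{3}$$
The map $\Phi$ is continuous, and sends the closed convex set of continuous paths in the cube into an equi-Lipschitz subset. By Schauder's theorem, a steady path exists.

**Lemma 1** *Let $U=H\circ_j g$. Every steady path of $U$ induces steady paths of $H$ and $g$, and the three weight vectors satisfy (2).*

*Proof.* Put $s(t)=g(\gamma_G(t))$ and $h(t)=\partial_jH(s(t),\gamma_{-G}(t))$. For $i\in G$ we have $\partial_iU=h\,\partial_ig$ along $\gamma$, so $hs'=\sum_{i\in G}\lambda_i$. Thus $(s,\gamma_{-G})$ is steady for $H$, with unchanged weights outside $G$.

Reparametrize $\gamma_G$ by $\sigma(t)=m_j(H)\int_0^t dr/h(r)$, a diffeomorphism of $[0,1]$. Then $\partial_ig\cdot d\gamma_i/d\sigma=\lambda_i/m_j(H)$ is constant, and
$$\frac1{m_i(g)}=\int_0^1\frac{d\sigma}{\partial_ig}=m_j(H)\int_0^1\frac{dt}{h\,\partial_ig}=\frac{m_j(H)}{m_i(U)}.\qquad■$$

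**Lemma 2** *Let $n=2$ and $\Delta_1\Delta_2\ne0$, and let $\gamma$ be steady with $\rho=\lambda_2/\lambda_1$. Let $\tilde\gamma$ be a $C^1$ path from $x$ to $y$ such that $\tilde\gamma_1'$ never vanishes. Then the corresponding ratio $\tilde\rho$ of its rates equals $\rho$ at some time.*

*Proof.* Write the paths as graphs $z_2=Z(z_1)$ and $z_2=\tilde Z(z_1)$. With $R=\partial_1U/\partial_2U>0$, we have $Z'=\rho R(z_1,Z)$ and $\tilde Z'=\tilde\rho R(z_1,\tilde Z)$. If $\rho-\tilde\rho$ never vanished, the derivative of $Z-\tilde Z$ would have the same strict sign at all zeros of $Z-\tilde Z$. There would then be at most one zero, whereas both endpoints are zeros. ■

**Lemma 3** *In Setting S, steady paths define an associative weight system of order 2.*

*Proof.* We first show that the weights do not depend on the path. If at most one $\Delta_i$ is nonzero, the other coordinates are constant, and $U(\gamma(t))=U(x)+t\Delta U$ determines $\gamma$. Otherwise $\rho$ is unique by Lemma 2. If $\Delta U\neq0$, the equation $\lambda_1(1+\rho)=\Delta U$ determines $\lambda$. If $\Delta U=0$, the graph $Z$ is the level curve through $x$, and $\lambda_1=-\lambda_2=\int_{x_1}^{y_1}\partial_1U(z_1,Z(z_1))\,dz_1$.

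Now take a convergent sequence of triples $(U,x,y)$, with one steady path for each. These paths are equi-Lipschitz, so every subsequence has a uniformly convergent subsequence. Its limit is a fixed point of (3) for the limit triple, and the weights converge to those of this fixed point. Uniqueness thus gives continuity.

Anonymity is clear, and Lemma 1 gives (2). Finally, fix one steady path of a model $U$ with three attributes. By Lemma 1, its weights equal $c^G(U)$ for every proper module $G$. ■

### 5.2 Continuous Models: Rotation Numbers

Without derivatives, we use the level curves alone. Gluing the opposite sides of the rectangle spanned by $x$ and $y$ gives a torus. We measure how the level curves wind around it.

Let $n=2$, $x\le y$ and $x\ne y$, and put $L=\Delta U$. Define $F$ on $[U(x),U(y)]$ by
$$\begin{aligned}F(U(t,x_2))&=U(t,y_2)&&(x_1\le t\le y_1),\\ F(U(y_1,t))&=U(x_1,t)+L&&(x_2\le t\le y_2).\end{aligned}\tag{4}$$
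The two branches agree at $U(y_1,x_2)$, and $F(U(y))=F(U(x))+L$. Hence $F$ extends to a homeomorphism as in Fact 3. We set
$$I_2=\tau(F),\qquad I_1=L-\tau(F),$$
and $I=0$ when $x=y$.

**Lemma 4** *In Setting D, this rule defines an associative weight system of order 2.*

*Proof. Anonymity.* Exchanging the attributes replaces $F$ by $F^{-1}+L$, and $\tau(F^{-1}+L)=L-\tau(F)$.

*Signs.* If $\Delta_2=0$, then $F$ is the identity. Suppose $\Delta_2>0$. Then $F(v)-v>0$ on the first branch. On the second,
$$F(v)-v=[U(x_1,t)-U(x)]+[U(y)-U(y_1,t)]>0.$$
By periodicity, $F(v)-v$ has a positive minimum, so $I_2>0$. Attribute 1 is handled by anonymity.

*Continuity.* Where $x\ne y$, rescale $[U(x),U(y)]$ affinely onto $[0,1]$. Formula (4) parametrizes the graph of $F$ by two arcs that vary continuously with $(U,x,y)$ in the uniform norm. As the limit map is uniformly continuous, $F$ also varies continuously in that norm, and Fact 3 applies. At $x=y$, use $0\le I_i\le\Delta U$.

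*Chain rule.* Only scales are involved at this order. A scale applied to an input leaves $F$ unchanged. A scale applied to the output conjugates $F$, and so preserves the *shares* $I_i/\Delta U$.

*Associativity.* For $w_1u_1+w_2u_2$, the map $F$ is the translation by $w_2\Delta u_2$. The shares of a quasi-additive model on two attributes are therefore proportional to $w_i\Delta u_i$. If a model on three attributes has two distinct proper modules, it is quasi-additive by Facts 1 and 2. Each proper module then gives shares proportional to $w_i\Delta u_i$. ■

### 5.3 A Normal Form

The chain rule includes changes of scales, so the extension must not depend on how inputs and output are measured. For a family $u=(u_i)$ of scales, let $U\circ u$ denote $z\mapsto U((u_i(z_i))_i)$.

**Lemma 5** *In both settings and for $n\ge2$, one can assign scales $\psi_i^U$ to each model $U$, continuously and anonymously, so that $\psi_i^{f\circ U\circ u}=\psi_i^U\circ u_i$ for all scales $f$ and $u_i$.*

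*Proof.* Let $e_i$ be the $i$-th unit vector. In Setting S, take the scale whose derivative at $t$ is proportional to
$$\partial_iU(te_i)\prod_{k\ne i}\partial_kU(te_i)^{-1/(n-1)}.$$
For $f\circ U\circ u$, the factors $f'$ cancel and the factors $u_k'(0)$ are constants. The required identity follows by a change of variable.

In Setting D, we adapt the parametrization of curves due to Morse [1936]. For $k\neq i$ and $a\le b$, apply the rule of Sect. 5.2 to the model $(s,t)\mapsto U(se_i+te_k)/U(e_i+e_k)$ and the pair $((a,0),(b,1))$. Let $\ell(a,b)$ be the sum over $k$ of the shares of attribute $i$. By Lemma 4, $\ell$ is bounded, continuous in $(U,a,b)$, and positive exactly when $a<b$. Replacing $U$ by $f\circ U\circ u$ replaces it by $\ell(u_i(a),u_i(b))$. Put
$$\mu_r(t)=\max_{0\le a_1\le b_1\le\dots\le a_r\le b_r\le t}\ \min_p\ell(a_p,b_p),\qquad \mu=\sum_{r\ge1}2^{-r}\mu_r.$$
These functions are continuous in $(U,t)$, nondecreasing in $t$, and zero exactly at $t=0$.

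We check that $\mu$ is strictly increasing. Let $0<s<t$. The positive sequence $\mu_r(s)$ tends to 0, since one of the $r$ intervals has length at most $1/r$. Hence some $r$ satisfies $\mu_{r+1}(s)<\mu_r(s)<\ell(s,t)$. Appending $[s,t]$ to an optimal family gives $\mu_{r+1}(t)\ge\mu_r(s)>\mu_{r+1}(s)$. We can thus take $\psi_i^U=\mu/\mu(1)$. ■

Define the scale $d^U(t)=U\big(((\psi_i^U)^{-1}(t))_i\big)$, and the *normal form* $U^*$ by
$$U=d^U\circ U^*\circ\psi^U.\tag{5}$$
Both depend continuously on $U$. By Lemma 5,
$$d^{f\circ U\circ u}=f\circ d^U,\qquad (f\circ U\circ u)^*=U^*.\tag{6}$$

### 5.4 Extension to Any Number of Attributes

Let $n\ge3$, and suppose that the system of Lemma 3 or Lemma 4 has been extended to order $n-1$. Each proper module of a model with $n$ attributes prescribes its weights. The next lemma shows that these prescriptions never conflict.

**Lemma 6** *If $G$ and $G'$ are proper modules of $U$, then $c^G(U)=c^{G'}(U)$.*

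*Proof.* Suppose first that $G\subset G'$. Then $G$ is a module of $g_{G'}$, which is an increasing transform of $U(\cdot,\mathbf 0)$. So we can write
$$U=H\circ_j(h\circ_l g)=(H\circ_j h)\circ_l g.$$
Both models in parentheses have fewer than $n$ attributes. Expanding their weights by (2) gives the same products.

Suppose next that $G\cap G'=\varnothing$. Replacing $z_G$ by $g_G(z_G)\mathbf 1_G$, and then doing the same for $G'$, gives
$$U=(H\circ_j g_G)\circ_{j'}g_{G'}=(H\circ_{j'}g_{G'})\circ_j g_G$$
for some model $H$. We conclude in the same way.

In all other cases, Fact 1 applies. If $G\cup G'\neq N$, then $G\cup G'$ is a proper module containing both sets. If one of $G\setminus G'$, $G\cap G'$, $G'\setminus G$ has at least two elements, it is a proper module, and it is contained in or disjoint from each of $G$ and $G'$. In both situations, the first two cases give the equality. The only remaining possibility is $n=3$, which is associativity. ■

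Write $c(U)$ for this common value. Changes of scales preserve modules. Distributing the scales over the two factors and using the induction hypothesis gives
$$c_i(f\circ U\circ u)=m(f)\,c_i(U)\,m(u_i).\tag{7}$$

*Proof of Theorem 1.* We extend $c$ continuously to the models without proper modules, and then use the normal form.

*Step 1: candidates.* Let $V$ be any model on $N$. For each proper set $G$, put $b^G=c^G(V_G)$. These weights are positive, and efficient for $V_G$. They are also continuous in $(V,x,y)$. This is clear in Setting S. In Setting D, the influence of $i\in G$ is $I_j(H_G)I_i(g_G)/\Delta g_G$. It lies between 0 and $I_j(H_G)$, which vanishes when $\Delta g_G=0$, so it is continuous at those points too.

*Step 2: interpolation.* We use inverse distance weighting [Shepard, 1968]. Let $\delta_G=\|V-V_G\|_\infty$ and $\eta=\min_G\delta_G$. If $\eta>0$, let $\omega$ be the probability vector with $\omega_G$ proportional to $1/\delta_G$. If $\eta=0$, let $\omega$ be uniform on the proper modules of $V$. For a $C^1$ function $W$, let $a(W)=\int_0^1\nabla W(x+t\Delta)\,dt$ be its Aumann–Shapley weights. Define
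$$J=\sum_G\omega_G\big(b^G+a(V-V_G)\big)\ \text{ in Setting S},\qquad J=\sum_G\omega_G\,b^G\ \text{ in Setting D}.$$

By Lemma 6, $J=c(V)$ when $\eta=0$. Moreover, $J$ is continuous. This is clear where $\eta>0$. When we approach a model $V$ with $\eta=0$, the coefficient $\omega_G$ tends to 0 for each $G$ that is not a module of $V$, and the corresponding term stays bounded. For each module $G$ of $V$, the term tends to $c(V)$.

*Step 3: efficiency and signs.* In Setting D, for $x\ne y$, put
$$\hat m(V)=\frac{\Delta V}{\sum_kJ_k\Delta_k}\,J.$$
These weights are positive and efficient. The influences are bounded by $\Delta V$, so they are continuous at $x=y$ too.

In Setting S, both $J$ and $a=a(V)$ are efficient for $V$, and $a$ is positive. Put
$$\kappa=\max\Big\{1,\ \max_i\frac{a_i-J_i+\eta}{a_i}\Big\},\qquad \hat m(V)=a+\frac{J-a}{\kappa}.$$
These weights are continuous and efficient. If $\eta>0$, then $\kappa a_i>a_i-J_i$, so $\hat m_i>0$. If $\eta=0$, then $J=c(V)$ is positive, so $\kappa=1$.

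In both settings, $\hat m(V)=c(V)$ whenever $V$ has a proper module.

*Step 4: scales.* Using (5), define
$$m_i(U)=m(d^U)\,\hat m_i(U^*)\,m(\psi_i^U).\tag{8}$$
These weights are positive, efficient, anonymous and continuous. In Setting D, continuity at $x=y$ follows again from $0\le I_i\le\Delta U$.

It remains to check (2). If $|G|=1$ or $G=N$, the substitution is a change of scale, and (2) follows from Lemma 5 and (6). If $G$ is proper, it is also a module of $U^*$. Then $\hat m(U^*)=c(U^*)$, and (7) turns (8) into $m(U)=c(U)=c^G(U)$. We have obtained a weight system of order $n$. ■

## 6 Characterization of the Influence Index

We now turn to **Q2**. A class of models is *closed* if it contains the weighted sums with positive weights and is stable under relabeling and substitution. In this section, indices are defined for all pairs.

The next lemma shows that the axioms force the existence of continuous weights. Its proof adapts the classical argument that immunity to splitting implies proportionality [O'Neill, 1982].

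**Lemma 7** *Let an index on a closed class satisfy **E**, **SP**, **AN** and **CRT**, and be continuous in $(x,y)$ for each model. For each $U$ in the class and each $i$, there is a positive continuous function $m_i$ on $(0,1)^N\times(0,1)^N$ such that $I_i(U)=m_i\Delta_i$ there. If a weighted sum $\sum_pw_pz_p$ is substituted for attribute $i$ and the induced pair is interior, attribute $p$ has influence $m_iw_p\Delta_p$.*

*Proof.* Fix $U$, $i$ and an interior pair. Call *clones* the attributes of a weighted sum substituted for $i$. Encode a clone of weight $w$ that moves from $\xi$ to $\zeta$ by $v=(w,w\xi,w\zeta)$. The codes form the cone
$$C=\{v\in\mathbb R^3: v_1>0,\ 0\le v_2\le v_1,\ 0\le v_3\le v_1\}.$$
A splitting of $i$ is a decomposition of $v^*=(1,x_i,y_i)$ into elements of $C$.

By **CRT**, merging all the other clones does not affect the influence of a clone. By **AN**, this influence is a function $\pi(v)$ of its code, defined whenever $v$ and $v^*-v$ lie in $C$. The domain includes every $v\in C$ with $v_1\le\varepsilon$, where $0<\varepsilon<\min\{x_i,y_i,1-x_i,1-y_i\}$.

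By **CRT** and **E**, we have $\pi(v+v')=\pi(v)+\pi(v')$ whenever $v,v'\in C$ and $v+v'$ is in the domain. Setting $\pi(v)=k\pi(v/k)$ for large integers $k$ therefore extends $\pi$ additively to $C$. It then extends additively to $C-C=\mathbb R^3$.

By **SP**, $\pi$ vanishes on $C\cap\{v_2=v_3\}$, and hence on the whole plane $v_2=v_3$. Thus $\pi(v)=A(v_3-v_2)$ for an additive function $A$. By **SP** again, $A(t)=\pi(\varepsilon,0,t)>0$ for $0<t\le\varepsilon$. So $A(t)=m_it$, with $m_i=\pi(\varepsilon,0,\varepsilon)/\varepsilon>0$.

For fixed $\varepsilon$, $\pi(\varepsilon,0,\varepsilon)$ is an influence in a fixed model, at a pair that varies continuously with $(x,y)$. Hence $m_i$ is continuous. Summing over the clones gives $I_i(U)=m_i\Delta_i$. ■

**Theorem 2**

*(a) On smooth quasi-additive hierarchies, exactly one index satisfies the basic axioms.*

*(b) On smooth binary models, exactly one index satisfies the basic axioms and **REI**.*

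*In both cases it is the index constructed in Sect. 5 for Setting S, and $I(U,x,y)$ is the vector of rates of any steady path from $x$ to $y$.*

*Proof.* Apply Lemma 1 along a binary hierarchy. The weights of any steady path are the products of the local weights, so they are those of Sect. 5. This index satisfies the basic axioms. If $I(U,z,y)=c\,I(U,x,z)$, concatenate two steady paths with durations $1/(1+c)$ and $c/(1+c)$. Both pieces have rates $\lambda=(1+c)I(U,x,z)$. The concatenation is $C^1$ because $\gamma_i'=\lambda_i/\partial_iU(\gamma)$. This proves **REI**.

*Uniqueness in (a).* Represent the model by a tree of scales and weighted sums. Take an interior pair for which the value of every node changes. By **CRT** and **E**, the influence of a node is unaffected by pruning subtrees, as long as the node remains. The root has influence $\Delta U$, and a scale passes its influence to its only child. By Lemma 7, a weighted sum divides its influence in proportion to the terms $w_p\Delta_p$. This determines the index on a dense set of pairs, and **CON** concludes.

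*Uniqueness in (b).* Let $(x,y)$ be interior, let $Q$ be the box it spans, and let $m$ be given by Lemma 7. By **E**,
$$U(z')-U(z)=m(z,z')\cdot(z'-z)\tag{9}$$
for all interior $z,z'$. Hence $m(z,z)=\nabla U(z)$.

For a sequence $z^0=x,z^1,\dots,z^k=y$ in $Q$, put $S_i^r=\sum_{p<r}1/m_i(z^p,z^{p+1})$. The map $z_i^r\mapsto x_i+\Delta_iS_i^r/S_i^k$ is a continuous self-map of the set of such sequences. It has a fixed point by Brouwer's theorem. At this fixed point, $I_i(U,z^r,z^{r+1})=\Delta_i/S_i^k$ for every $r$. Repeated use of **REI** gives
$$I_i(U,x,y)=\frac{\Delta_i}{S_i^k/k}.$$

The steps have size $O(1/k)$, so the polygonal paths with $\gamma(r/k)=z^r$ are equi-Lipschitz. A subsequence converges uniformly to a path $\gamma$. By uniform continuity of $m$ on $Q\times Q$, the sums $S_i^r/k$ converge to the integrals in (3). Thus $\gamma$ is steady, and $I(U,x,y)$ is its vector of rates. Boundary pairs follow from **CON**. ■

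**Example 2 (Ex. 1 cont.)** *The shares are $\ln3/\ln60$, $\ln4/\ln60$ and $\ln5/\ln60$. Multiplied by 59, the influences are about $15.8$, $20.0$ and $23.2$, whichever tree is displayed and whichever subtree is hidden.* ■

## 7 Computational Complexity and Stability Analysis

The reduced formula of Labreuche and Fossier uses $2\prod_l2^{k_l-1}$ evaluations of $U$ for one leaf, where the $k_l$ are the numbers of children of its ancestors. This reaches $2^n$ on binary trees. The chain rule removes the exponential dependence on depth, which answers **Q3**.

**Corollary 1** *In either setting, let $U$ be given by a tree with $M$ nodes. The influences of all nodes are obtained from two evaluations of the tree, one computation of local weights per aggregation node, and $O(M)$ arithmetic operations.*

*Proof.* Evaluate the tree at $x$ and at $y$, which gives the induced pair at each node. By (2), the influence of a node is its change in value multiplied by the local weights on its path from the root. One downward pass computes all these products. ■

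At a quasi-additive node, the local weights are $m(f)\,w_i\,m(u_i)$. Quasi-additive hierarchies are thus explained exactly with $O(M)$ operations and evaluations of scales or their derivatives. A general binary node requires a planar steady path or a rotation number. In the second case, $k$ iterations of (4) give the local shares within $1/k$. Other nodes require the recursion of Sect. 5.4. Its size depends only on the number of children, but is at least exponential in that number.

**Example 3** *Consider a Choquet integral on two attributes, with singleton capacities $p,q\in(0,1)$ and $p+q\ne1$. On the boundary of the square, it agrees with the quasi-additive model $pz_1+qz_2+(1-p-q)z_1z_2$. For the pair $(\mathbf 0,\mathbf 1)$, formula (4) uses only this boundary. Hence*
$$I_2=\ln\frac{1-q}{p}\Big/\ln\frac{(1-p)(1-q)}{pq}.$$
*This is the known rotation number of a circle map with two slopes [Boshernitzan, 1993].* ■

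In practice, two analysts may choose different trees and agree only approximately on the trade-offs. The next result bounds the gap between their explanations, whatever the depths of the trees.

**Theorem 3** *Let $U,V$ be smooth binary models on $N$, possibly with different trees. Suppose that, everywhere and for all $i,k$,*
$$\Big|\ln\frac{\partial_iU}{\partial_kU}-\ln\frac{\partial_iV}{\partial_kV}\Big|\le\varepsilon\le1.$$
*For $x\le y$ with $x\ne y$, let $p$ and $q$ be the shares given to $U$ and $V$ by the index of Theorem 2. Then $\|p-q\|_1\le\varepsilon\sqrt{2\ln n}$.*

*Proof.* Let $\gamma$ be steady for $U$, and let $r_i(t)$ be its rates for $V$. Then $r_i=p_i\,\Delta U\,\partial_iV/\partial_iU$. A set used as a subscript denotes a sum. By **SP**, $p$ and $q$ have the same support.

Consider a binary node of the tree of $V$ whose children have leaf sets $A,B$ with $p_A,p_B>0$. At all times, $r_A/r_B$ is within a factor $e^\varepsilon$ of $p_A/p_B$. The values of the two children along $\gamma$ form a planar path, whose ratio of rates at this node is $r_A/r_B$. By Lemma 2 and (2), this ratio equals $q_A/q_B$ at some time. So $q_A/q_B=e^\theta p_A/p_B$ with $|\theta|\le\varepsilon$.

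Put $\alpha=p_A/(p_A+p_B)$. The Kullback–Leibler divergence between the splits of $p$ and $q$ at this node is $\ln(1-\alpha+\alpha e^\theta)-\alpha\theta$. This function of $\theta$ and its derivative vanish at 0, and its second derivative is at most $e^{|\theta|}\alpha(1-\alpha)$. The entropy of $(\alpha,1-\alpha)$ is at least $2\alpha(1-\alpha)$. The divergence is therefore at most $\varepsilon^2$ times this entropy.

Sum over the nodes with weights $p_A+p_B$. Nodes with $p_Ap_B=0$ contribute nothing. The chain rules for divergence and entropy give $\mathrm{KL}(p\|q)\le\varepsilon^2\ln n$, and Pinsker's inequality concludes. ■

## 8 Can the Assumptions Be Relaxed?

### 8.1 Case of Kinks and Vetoes

Up to behavior on the boundary of the cube, the smooth models form the largest closed class on which all comparisons can be explained.

**Theorem 4** *Let an index on a closed class be defined for all pairs, satisfy **E**, **SP**, **AN** and **CRT**, and be continuous in $(x,y)$. Then every model in the class is $C^1$ with positive partial derivatives on the open cube.*

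*Proof.* Lemma 7 and **E** give (9), with $m$ positive and continuous. Hence $U$ is differentiable at each interior point $z$, with $\nabla U(z)=m(z,z)$. ■

In particular, Theorem 1 cannot be extended to all pairs for strictly monotone hierarchical Choquet integrals. One can still explain the pros and the cons separately, by applying Setting D to the pairs $(x\wedge y,y)$ and $(x\wedge y,x)$.

Strict monotonicity cannot be replaced by weak monotonicity either. For $\min(z_1,z_2,z_3)$ and the pair $(\mathbf 0,\mathbf 1)$, **E** and **AN** give $I_1=1/3$. After merging attributes 2 and 3, they give $I_1=1/2$, which contradicts **CRT**.

### 8.2 Case of Restricted Values and Additivity

Labreuche and Fossier also require that the index use only the corners of the box spanned by $x$ and $y$, and that it be additive in $U$. For normalized models, additivity becomes preservation of averages. Each requirement must be abandoned. A similar conflict between additivity and ordinal proportionality is known in cost sharing [Sprumont, 1998].

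**Theorem 5** *An index that satisfies the basic axioms on smooth quasi-additive hierarchies, for all pairs, is not determined by the corner values and does not preserve averages of models.*

*Proof.* We use Theorem 2(a) and the pair $(\mathbf 0,\mathbf 1)$. Let $U=(z_1+2z_2)/3$, so that $I_1(U)=1/3$. Choose a smooth scale $f$ with $f(1/4)=1/3$ and $f(3/4)=2/3$. The model $f((z_1+3z_2)/4)$ has the same corner values as $U$, but has $I_1=1/4$.

Next, $V=((1+z_1)(1+z_2)-1)/3$ has $I_1=1/2$. The average $(U+V)/2=((3+z_1)(2+z_2)-6)/6$ has $I_1=\log_2(4/3)$. This number is irrational, so it differs from $5/12$. ■

### 8.3 Case of Reinforcement

One might hope to define the index by steady paths for all smooth models, and so avoid Sect. 5.4. The rates of these paths are not unique in general.

**Theorem 6** *There is a smooth model of class $C^\infty$ on three attributes having two steady paths from $\mathbf 0$ to $\mathbf 1$ with different rates. No index in Setting S satisfies both the basic axioms and **REI**.*

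*Proof.* Let $P=\{v\in\mathbb R^3:\sum_iv_i=0\}$ and $b\in P\setminus\{0\}$. As $P$ is a plane, there is a $C^\infty$ curve $\beta:[0,1]\to P$ that is nonzero on $(0,1)$, equals $tb$ near 0, and equals $(t-1)b$ near 1. For small $\varepsilon>0$, put
$$\gamma(t)=t\mathbf 1+\varepsilon\beta(t),\qquad\lambda=\frac{\mathbf 1+\varepsilon b}{3},\qquad q_i(t)=\frac{\lambda_i}{\gamma_i'(t)}-\frac13.$$
Each $\gamma_i$ increases from 0 to 1. We have $q\cdot\gamma'=0$, and both $q$ and $q'$ are $O(\varepsilon)$. Moreover, $q$ vanishes outside a fixed compact interval $T\subset(0,1)$.

Let $\chi$ be a $C^\infty$ function on $P$, equal to 1 near 0, with compact support in the open ball of radius $\min_T|\beta|$. With $t(z)=(z_1+z_2+z_3)/3$ and $r(z)=z-\gamma(t(z))\in P$, define
$$U(z)=t(z)+\chi\big(r(z)/\varepsilon\big)\;q(t(z))\cdot r(z).$$
On the support of the second term, $|r|=O(\varepsilon)$. The gradient of this term is therefore $O(\varepsilon)$, and $U$ is a smooth model for small $\varepsilon$.

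Along $\gamma$ we have $r=0$, and the gradient of the second term is $q-(q\cdot\gamma')\nabla t=q$. So $\gamma$ is steady with rates $\lambda$. On the diagonal we have $r/\varepsilon=-\beta(t)$, so the second term vanishes in a neighborhood of the diagonal. The diagonal is thus steady with rates $\mathbf 1/3\ne\lambda$.

Suppose now that an index satisfies all six axioms. The proof of Theorem 2(b) shows that, on each interior pair, it equals the rates of some steady path. Since $\nabla U$ is Lipschitz, the map (3) has Lipschitz constant $O(\|\Delta\|)$ in the uniform norm. Sufficiently close alternatives are therefore joined by only one steady path.

Cut $\gamma|_{[s,1-s]}$ into short pieces of equal duration. Each piece is steady, so **REI** gives $I(U,\gamma(s),\gamma(1-s))=(1-2s)\lambda$. Letting $s\to0$ yields $I(U,\mathbf 0,\mathbf 1)=\lambda$. The same argument on the diagonal yields $\mathbf 1/3$, a contradiction. ■

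## 9 Conclusion and Perspectives

Consistency with a restricted tree does not require choosing a tree. For smooth models, and for dominance comparisons under continuous strictly increasing models, a continuous index can be consistent with all hierarchies and obey an exact chain rule. In the smooth case, the price is additivity and the exclusive use of corner values. On smooth binary models, reinforcement makes the index unique.

Several points remain open. On indecomposable nodes with three or more children, our construction involves arbitrary choices and may use values of the model outside the box spanned by the two alternatives. It would be useful to find an extension that stays in this box and is computable in time polynomial in the number of children. We have no uniqueness theorem in Setting D, and we do not claim that the indices of the two settings agree beyond quasi-additive hierarchies.

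## References

[Ang, 2005] B. W. Ang. The LMDI approach to decomposition analysis: a practical guide. *Energy Policy*, 33:867–871, 2005.

[Aumann and Shapley, 1974] R. J. Aumann and L. S. Shapley. *Values of Non-Atomic Games*. Princeton University Press, 1974.

[Boshernitzan, 1993] M. Boshernitzan. Dense orbits of rationals. *Proceedings of the AMS*, 117:1201–1203, 1993.

[Chen *et al.*, 2022] H. Chen, S. Lundberg, and S.-I. Lee. Explaining a series of models by propagating Shapley values. *Nature Communications*, 13:4512, 2022.

[Debreu, 1960] G. Debreu. Topological methods in cardinal utility theory. In *Mathematical Methods in the Social Sciences*, pages 16–26. Stanford University Press, 1960.

[Gorman, 1968] W. M. Gorman. The structure of utility functions. *Review of Economic Studies*, 35:367–390, 1968.

[Katok and Hasselblatt, 1995] A. Katok and B. Hasselblatt. *Introduction to the Modern Theory of Dynamical Systems*. Cambridge University Press, 1995.

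[Labreuche, 2022] C. Labreuche. Explanation with the Winter value: efficient computation for hierarchical Choquet integrals. *International Journal of Approximate Reasoning*, 151, 2022.

[Labreuche and Fossier, 2018] C. Labreuche and S. Fossier. Explaining multi-criteria decision aiding models with an extended Shapley value. In *IJCAI*, 2018.

[Morse, 1936] M. Morse. A special parameterization of curves. *Bulletin of the AMS*, 42:915–922, 1936.

[O'Neill, 1982] B. O'Neill. A problem of rights arbitration from the Talmud. *Mathematical Social Sciences*, 2:345–371, 1982.

[Owen, 1977] G. Owen. Values of games with a priori unions. In *Essays in Mathematical Economics and Game Theory*, pages 76–88. Springer, 1977.

[Rashid *et al.*, 2026] M. Rashid, E. G. Amparore, E. Ferrari, and D. Verda. ShapBPT: image feature attributions using data-aware binary partition trees. arXiv:2602.07047, 2026.

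[Shepard, 1968] D. Shepard. A two-dimensional interpolation function for irregularly-spaced data. In *ACM National Conference*, pages 517–524, 1968.

[Shrikumar *et al.*, 2017] A. Shrikumar, P. Greenside, and A. Kundaje. Learning important features through propagating activation differences. In *ICML*, 2017.

[Sprumont, 1998] Y. Sprumont. Ordinal cost sharing. *Journal of Economic Theory*, 81:126–162, 1998.

[Sundararajan *et al.*, 2017] M. Sundararajan, A. Taly, and Q. Yan. Axiomatic attribution for deep networks. In *ICML*, 2017.

[Vartia, 1976] Y. Vartia. Ideal log-change index numbers. *Scandinavian Journal of Statistics*, 3:121–126, 1976.

[Wang and Zhu, 2002] Y.-T. Wang and D. Zhu. Ordinal proportional cost sharing. *Journal of Mathematical Economics*, 37:215–230, 2002.

[Winter, 1989] E. Winter. A value for cooperative games with levels structure of cooperation. *International Journal of Game Theory*, 18:227–240, 1989.

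[Young, 1975] H. P. Young. Social choice scoring functions. *SIAM Journal on Applied Mathematics*, 28:824–838, 1975.

[Zhou *et al.*, 2026] J. Zhou, D. Janzing, S. Tsang, P. Blöbaum, and M. Visentini Scarzanella. A unified approach to interpretable causal root cause attribution. arXiv:2608.29735, 2026.
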